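# Limits of Linear Tilt Models for Survival Model Comparison Without Target Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A hospital that compares two survival models before its own outcomes are available must state how its patients may differ from the source population. Choi, Kim and Kim (2026) derived the sharp identified set for the Brier-risk difference when the conditional log-odds may shift by any function bounded by $\gamma$. They found that a constant shift can span as little as 5% of this set. We determine how much more is recovered when the shift is a linear combination of $k$ prespecified functions of $p$ covariates, subject to the same bound. Suppose that the covariates are Gaussian and that the predictions and source survival depend on one linear signature. To first order in $\gamma$, the best fraction of the sharp width that can be guaranteed for all signatures has an exact limit as $p\to\infty$, determined by $\log k/\sqrt p$ through an extremal problem for band-limited functions. For weak signatures, $2^{\sqrt p}$ parameters recover about half of the width. If $\log k=o(\sqrt p)$, then at every fixed $\gamma$, for most signatures, the model returns asymptotically the same interval as a single constant shift. It can then report robustness to odds ratios of 5.8 while the sharp robustness value is arbitrarily small. Conversely, for any covariate law with finite second moments, $\exp\{O(\sqrt p/\varepsilon)\}$ parameters give a scaled additive error of $\varepsilon$ for all pairs of logistic models.

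## 1. Introduction

A hospital choosing between a clinical survival model and an imaging-augmented competitor may have local covariates but no local outcomes. Any comparison then rests on a sensitivity model for the difference between the hospital and the source population. This model describes the populations, so it is natural to specify it once and use it for whichever candidate is later proposed. The range of candidates can be large. In the non-small-cell lung cancer (NSCLC) study of Choi, Kim and Kim (2026), the imaging signature was built from 1,112 radiomic features.

Exponential tilting is a standard way to specify such a model (Robins, Rotnitzky and Scharfstein, 2000). Steingrimsson et al. (2024) applied it to transported prediction risk, using one parameter that shifts every patient's log-odds equally. Choi et al. (2026) allowed the shift to be an arbitrary bounded function and obtained sharp bounds for the Brier-risk contrast. Komiyama and Matsuda (2026) bound a related contrast under dependent censoring. Choi et al. also introduced a diagnostic $\kappa$, the first-order fraction of the sharp width spanned by constant shifts. In their Rotterdam–GBSG breast-cancer analysis, $\kappa$ was 0.05–0.09.

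The natural response to a small $\kappa$ is to add subgroup effects, splines or interactions to the tilt. If the two predictors are known first, one added term suffices, namely the sign of their difference. We ask how far $\kappa$ can be raised by terms that must serve all candidates. To our knowledge, neither a limit on this improvement nor an optimal choice of terms has been given.

We obtain three main results. First, for Gaussian covariates and single-index comparisons, we find the exact limit of the best $\kappa$ available with $k$ parameters (Theorems 1 and 2). The transition from the constant-shift value to one occurs when $\log k$ is of order $\sqrt p$. Second, in the same setting, below this scale the added parameters asymptotically change neither endpoint for most signatures, at any fixed sensitivity value (Theorem 3). Reported robustness values can therefore be too large by an arbitrary factor. Third, we show that the same scale suffices, in an additive sense, for arbitrary covariate laws with finite second moments (Theorem 4). All results concern population identification, and all proofs are in Web Appendix A.

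## 2. Methods

### 2.1. Setting and target estimand

Let $X\in\mathbb R^p$ be the covariate vector, and let $E$ denote expectation in the target population. The locked reference and candidate predictions of survival beyond a fixed horizon are $q_0(X)$ and $q_1(X)$. We assume that they differ with positive probability. The source conditional survival probability is $m_S(X)\in(0,1)$. Write

$$a=q_1^2-q_0^2,\quad b=q_1-q_0,\quad \ell=\operatorname{logit}m_S,\quad w=m_S(1-m_S),\quad g=\operatorname{expit}.$$

If the target log-odds are $\ell+\delta$, the candidate-minus-reference Brier-risk contrast is

$$\Delta R(\delta)=E\{a-2b\,g(\ell+\delta)\}.$$

Negative values favor the candidate. Over all shifts with $|\delta|\le\gamma$, pointwise optimization gives the sharp set $[L_\gamma,U_\gamma]$, where

$$L_\gamma=\Delta R(\gamma\operatorname{sign}b),\qquad U_\gamma=\Delta R(-\gamma\operatorname{sign}b).$$

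Its width is $W_{\rm dir}(\gamma)$. This is Theorem 1 of Choi et al. with all covariates used as anchors. When $m_S$ is a function of $(q_0,q_1)$, as in our main example, it is also their principal set, which conditions only on the two predictions.

### 2.2. Linear tilt models

A *linear tilt model with $k$ parameters* is a $k$-dimensional vector space $V$ of bounded measurable functions of $X$ that contains the constants. No smoothness or other structure is required. Its admissible shifts are

$$V_\gamma=\{\delta\in V:\ |\delta(X)|\le\gamma\text{ almost surely}\}.$$

They generate an interval $[L^V_\gamma,U^V_\gamma]\subseteq[L_\gamma,U_\gamma]$ of width $W_V(\gamma)$. The case $k=1$ is the scalar model, whose endpoints we denote by $L^{\rm scal}_\gamma$ and $U^{\rm scal}_\gamma$. Define

$$\kappa(V)=\max_{\delta\in V_1}\frac{E(bw\delta)}{E(|b|w)}.$$

For the scalar model this is the diagnostic $\kappa=|E(bw)|/E(|b|w)$ of Choi et al.

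**Proposition 1 (Fraction of the sharp width).** For every $V$ and every $\gamma>0$,

$$e^{-2\gamma}\{1-\kappa(V)\}\le 1-\frac{W_V(\gamma)}{W_{\rm dir}(\gamma)}\le e^{2\gamma}\{1-\kappa(V)\}.$$

Thus $\kappa(V)$ is the limiting width ratio as $\gamma\downarrow0$, uniformly in $V$. The proof is in Web Appendix A.1.

### 2.3. The largest recoverable fraction

In a *Gaussian single-index comparison*, $X\sim\mathcal N(0,I_p)$, and $q_0$, $q_1$ and $m_S$ are measurable functions of $N=\beta^\top X$. These three functions do not depend on $p$ or on the unit vector $\beta$, which we call the *signature*. Since $N$ is standard normal, the sharp set and the scalar range are the same for all $p$ and $\beta$.

Write $bw=v(N)$, and write $\kappa_\beta(V)$ for $\kappa(V)$ at signature $\beta$. With $E_\beta$ denoting the uniform average over the unit sphere, set

$$\kappa_p(k)=\sup_{\dim V\le k}\ \inf_\beta\kappa_\beta(V),\qquad \bar\kappa_p(k)=\sup_{\dim V\le k}E_\beta\,\kappa_\beta(V).$$

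These are the best guaranteed fraction and the best average fraction, and $\kappa_p\le\bar\kappa_p$. Both are defined for any weight $v$ with $0<E|v(N)|<\infty$.

For $\sigma\ge0$, let $\mathcal B_\sigma$ be the set of functions $f:\mathbb R\to[-1,1]$ with an entire extension satisfying $|f(\zeta)|\le e^{\sigma|\operatorname{Im}\zeta|}$. Define

$$K_v(\sigma)=\sup_{f\in\mathcal B_\sigma}\frac{E\{v(N)f(N)\}}{E|v(N)|},\qquad K_v(\infty)=1.$$

The members of $\mathcal B_0$ are constant, so $K_v(0)$ is the scalar diagnostic $\kappa$.

**Theorem 1 (Exact limit).** In a Gaussian single-index comparison, suppose that $\log k_p/\sqrt p\to c\in[0,\infty]$ as $p\to\infty$. Then

$$\lim\kappa_p(k_p)=\lim\bar\kappa_p(k_p)=K_v(2c/\pi).$$

If $v(N)$ takes both signs with positive probability, this limit is less than one for every finite $c$.

Proposition 1 transfers the last statement to any fixed $\gamma>0$. When $q_1-q_0$ takes both signs, models with $k_p$ parameters can achieve $\inf_\beta W_V(\gamma)/W_{\rm dir}(\gamma)\to1$ **if and only if** $\log k_p/\sqrt p\to\infty$. The proof of Theorem 1 is in Web Appendices A.2–A.4.

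**Remark (relation to approximate rank).** Choosing one admissible shift for each signature produces a bounded kernel of rank at most $k$. Such kernels are studied in communication complexity, and we borrow several ideas from that field.

- Averaging a low-rank kernel into a function of one variable is due to Razborov (2003). Averages over correlated inputs are also used by Girish et al. (2023).
- The construction combines power-series feature maps (Krivine, 1979) with rank reduction by random projection (Lee and Shraibman, 2009).
- The order $\sqrt p$ parallels the quantum communication complexity of the Gap-Hamming problem (see Brody et al., 2010).

The complexity bounds in that work hold up to constant or logarithmic factors in $\log k$. Theorem 1 determines the constant and the entire limiting curve, for every weight $v$.

### 2.4. Weak signatures

Our main example is

$$q_0=\tfrac12,\qquad q_1=m_S=g(\lambda N),\qquad\lambda>0. \tag{1}$$

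Here the candidate is exactly correct in the source. As $\lambda\downarrow0$, $16v(N)/\lambda\to N$ in $L_1$. For two weights normalized by $E|v(N)|=E|\tilde v(N)|=1$, the values of $\kappa_\beta(V)$ differ by at most $E|v(N)-\tilde v(N)|$. The weight $v(u)=u$ therefore describes weak signatures, uniformly in $p$, $\beta$ and $V$.

**Theorem 2 (Explicit bounds).** Let $X\sim\mathcal N(0,I_p)$ and $v(u)=u$.

(i) For all $p\ge2$ and $k\ge1$,

$$\bar\kappa_p(k)\le\sqrt{\frac8\pi}\ \frac{1+\operatorname{arsinh}\sqrt k}{\sqrt{p-1}}.$$

(ii) If $p\to\infty$, $\log k/\log p\to\infty$ and $\log k/\sqrt p\to0$, then

$$\kappa_p(k)\sim\bar\kappa_p(k)\sim\sqrt{\frac2\pi}\ \frac{\log k}{\sqrt p}.$$

(iii) For $0\le c\le2\pi/5$, the limit in Theorem 1 equals $\sqrt{2/\pi}\;c\,e^{-2c^2/\pi^2}$.

Part (iii) covers all fractions up to 0.72. At $c=\log2$, corresponding to $2^{\sqrt p}$ parameters, the fraction is 0.502. The proof is in Web Appendix A.5.

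**Remark (subgroup-specific shifts).** Giving each of $k$ disjoint subgroups its own constant shift is much less efficient. Let subgroup $j$ have probability $\pi_j$ and covariate mean $\mu_j$. Jensen's inequality for $\exp(\mu_j^\top X)$ gives the standard bound $\|\mu_j\|^2\le2\log(1/\pi_j)$. Hence, for $v(u)=u$,

$$E_\beta\kappa_\beta(V)=\sqrt{\pi/2}\sum_j\pi_jE_\beta|\beta^\top\mu_j|\le\sqrt{\pi\log k/p}.$$

A fixed fraction of the width then requires $\log k$ of order at least $p$.

### 2.5. Collapse to the scalar model

When $c=0$, Theorem 1 says that added parameters gain nothing to first order in $\gamma$. The next result shows that the nonlinearity of the logistic link does not help at larger $\gamma$.

**Theorem 3 (Collapse at fixed sensitivity values).** In a Gaussian single-index comparison, let $V^{(p)}$ be linear tilt models, not depending on $\beta$, with $\log\dim V^{(p)}=o(\sqrt p)$. For every fixed $\gamma>0$,

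$$E_\beta\Big\{\big|L_\gamma^{V^{(p)}}-L_\gamma^{\rm scal}\big|+\big|U_\gamma^{V^{(p)}}-U_\gamma^{\rm scal}\big|\Big\}\to0.$$

This includes every model whose number of parameters is polynomial in $p$. The proof (Web Appendix A.6) shows that any admissible shift, even one selected with knowledge of $\beta$, is asymptotically independent of $\beta^\top X$.

### 2.6. Arbitrary covariate distributions

**Theorem 4 (Sufficiency without Gaussianity).** Let $X\in\mathbb R^p$ have finite second moments, and let $\varepsilon\in(0,1)$. There is a linear tilt model $V$, depending only on $\varepsilon$ and $E(XX^\top)$, with

$$\log\dim V\le C\sqrt p/\varepsilon$$

and the following property. Suppose that $q_j=\Psi\{o(X)+\theta_j^\top X\}$ for $j=0,1$, where $o$ is a common offset and $\Psi:\mathbb R\to[0,1]$ is monotone and $\Lambda$-Lipschitz. Then, for every $m_S$ and every $\gamma>0$,

$$W_{\rm dir}(\gamma)-W_V(\gamma)\le\varepsilon\gamma\Lambda\,\big[E\{(\theta_1-\theta_0)^\top X\}^2\big]^{1/2}.$$

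Here and below, $C$ denotes an absolute constant that may change between occurrences. The theorem covers logistic predictions ($\Lambda=1/4$) and fixed-horizon Cox predictions ($\Lambda=1/e$). Different intercepts or baseline hazards are absorbed by a constant coordinate of $X$. The proof is in Web Appendix A.7.

## 3. Examples

### 3.1. Robustness values

The robustness value for candidate superiority is $\sup\{\gamma:U_\gamma<0\}$. A linear tilt model reports the same quantity with $U^V_\gamma$ in place of $U_\gamma$.

**Corollary 1 (Spurious robustness).** In example (1), the sharp robustness value is $\{1+o(1)\}\lambda\sqrt{\pi/8}$ as $\lambda\downarrow0$. Yet for every fixed $\lambda>0$, any models as in Theorem 3 report a robustness value of at least

$$\log(3+2\sqrt2)\approx1.76$$

for a proportion of signatures tending to one.

Such a model declares the candidate robust to odds ratios of about 5.8, however slight its advantage. The proof is in Web Appendix A.8. For comparison, Choi et al. reported scalar robustness values of 1.39–1.92 in Rotterdam–GBSG, against sharp values of 0.29–0.47. Their predictors are not those of example (1). The example does show that a scalar value of this size need not indicate a substantial advantage.

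### 3.2. Sparse signatures and the NSCLC dimensions

The NSCLC candidates of Choi et al. retained 10 or 20 features. Sparsity reduces the number of parameters needed, and this can be quantified for binary markers.

**Proposition 2 (Sparse signatures).** Let $X$ be uniform on $\{-1,1\}^p$ and let $v(u)=u$. Let $\beta$ be uniform over vectors with exactly $s\le p/2$ nonzero entries, each equal to $\pm s^{-1/2}$. Let $\Sigma_s$ be a sum of $s$ independent uniform signs. For every odd $d\ge1$ and every $V$ of dimension $k$,

$$E_\beta\kappa_\beta(V)\le\frac{d}{E|\Sigma_s|}\left\{1+\sqrt k\,\Big(\frac sp\Big)^{d/2}\frac{s}{p-s}\right\}.$$

Conversely, the model containing all interactions of order at most $d$ has $\kappa_\beta(V)\ge(d/\sqrt s)(1-Cd^2/s)$ for every such $\beta$.

We have $E|\Sigma_s|\ge\sqrt{s/3}$, and the interaction model has at most $(p+1)^d$ parameters. If $s\to\infty$ with $s\le p^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then $\log k$ of order $\sqrt s\log p$ is therefore necessary and sufficient for a small fixed fraction of the width. The proof is in Web Appendix A.9.

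At $p=1{,}112$, the finite-dimensional bounds give the following limits for weak signatures. They apply to idealized covariates, and no patient data were used.

| Covariates and signature | Parameters $k$ | Average fraction is below | Bound used |
|---|---|---|---|
| Gaussian, dense | 1,113 | 0.25 | Theorem 2(i) |
| Gaussian, dense | 1,000,000 | 0.42 | Theorem 2(i) |
| Binary, 20 active features | 10,000 | 0.36 | Proposition 2, $d=1$ |

## 4. Discussion

In high-dimensional Gaussian single-index comparisons, the gap that Choi et al. found between constant and profile-varying shifts cannot be closed by a prespecified linear tilt model of moderate size. With $\exp\{o(\sqrt p)\}$ parameters, the gap is asymptotically unchanged for most candidates. This supports using their closed-form sharp set. If a parametric analysis is preferred, $\operatorname{sign}(q_1-q_0)$ should be added to the tilt after the predictors are locked.

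The lower bounds depend on three restrictions. The model is linear in its parameters, its basis does not depend on the signature, and its shifts obey the bound $\gamma$ throughout the target population. The nonlinear family $\eta\operatorname{sign}(\beta^\top x)$, with $\beta$ free, is sharp in example (1) and is not covered. Neither are models that exceed $\gamma$ on rare profiles.

Two questions remain open. When $\log k/\sqrt p$ has a positive finite limit, we know the exact fraction only to first order in $\gamma$; at fixed $\gamma$, Proposition 1 gives bounds. Also, Theorem 4 is additive, and we do not know whether $\exp\{O(\sqrt p)\}$ parameters guarantee a fixed relative fraction for heavy-tailed covariates.

## Web Appendix A. Proofs

We use two published results.

- **Paley–Wiener–Schwartz theorem, with the Phragmén–Lindelöf bound** (Boas, 1954; Hörmander, 1990). A measurable $f:\mathbb R\to[-1,1]$ agrees almost everywhere with a member of $\mathcal B_\sigma$ if and only if its distributional Fourier transform is supported in $[-\sigma,\sigma]$.
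- **Johnson–Lindenstrauss lemma** (Johnson and Lindenstrauss, 1984). Given $n\ge2$ vectors in the unit ball of a Hilbert space and $\alpha\in(0,1)$, some linear map into dimension at most $C\alpha^{-2}\log n$ changes each of their inner products by at most $\alpha$.

Each $V_\gamma$ has a countable dense subset in the essential supremum norm. For each $\beta$, we may take the first element of this subset that is within a given tolerance of an optimum. Near-optimal shifts can therefore be chosen jointly measurable in $(\beta,x)$, and we do so without further comment.

### Web Appendix A.1. Proof of Proposition 1

Since $|(\log g')'|\le1$, we have $e^{-\gamma}w\le g'(\ell+t)\le e^\gamma w$ for $|t|\le\gamma$. Let $\delta\in V_1$. By the mean value theorem, both $\Delta R(\gamma\delta)-L_\gamma$ and $U_\gamma-\Delta R(-\gamma\delta)$ lie within a factor $e^{\pm\gamma}$ of

$$2\gamma E\{w(|b|-b\delta)\}.$$

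Minimize each over $\delta$ and add. It follows that $W_{\rm dir}-W_V$ lies within a factor $e^{\pm\gamma}$ of $4\gamma\{1-\kappa(V)\}E(|b|w)$. Likewise, $W_{\rm dir}$ lies within a factor $e^{\pm\gamma}$ of $4\gamma E(|b|w)$. Division gives the result. ∎

### Web Appendix A.2. Low dimension forces limited bandwidth

Let $X$ and $X'$ be independent $\mathcal N(0,I_p)$ vectors. Put $\beta=X'/\|X'\|$ and $N=\beta^\top X$. Call a jointly measurable $F(\beta,x)$ a *$k$-selection* if $F(\beta,\cdot)\in V_1$ for all $\beta$, for one space $V$ of dimension at most $k$. Define

$$\varphi(\rho)=E\,F\big(\beta,\ \rho X'+\sqrt{1-\rho^2}\,X\big),\qquad \psi(t)=\varphi(\tanh t),$$

for $\rho\in(-1,1)$ and $t\in\mathbb R$.

**Lemma 1.** For a $k$-selection, $|\psi|\le1$ on $\mathbb R$. Moreover, $\psi$ extends analytically to the strip $|\operatorname{Im}\zeta|<\pi/4$, where $|\psi|\le\sqrt k$, and

$$\psi'(0)=E\|X'\|\;E\{F(\beta,X)N\}.$$

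*Proof.* Given $X'$, the second argument of $F$ has a density, so the almost-sure bound $|F|\le1$ applies. This proves the first claim.

Let $\{h_i\}$ be an orthonormal basis of $V$ in Gaussian $L_2$, and write $F=\sum_iA_i(\beta)h_i(x)$. Then $\sum_iA_i^2\le1$. Regard each $A_i$ as a function of $X'$, and let $\Pi_j$ be the projection onto Hermite polynomials of degree $j$. Mehler's formula gives

$$\varphi(\rho)=\sum_{j\ge0}\rho^j\sum_i\langle\Pi_jA_i,\Pi_jh_i\rangle.$$

By two applications of the Cauchy–Schwarz inequality, the absolute values of the coefficients sum to at most $\sum_i\|A_i\|_2\le\sqrt k$. Hence $\varphi$ is analytic and bounded by $\sqrt k$ on the open unit disk, and $\tanh$ maps the strip onto this disk.

The coefficient of $\rho$ is $E\{F(\beta,X)X'^\top X\}$. The last claim follows because $\|X'\|$ is independent of $(\beta,X)$. ∎

**Lemma 2.** Let $F_p$ be $k_p$-selections with $\log k_p/\sqrt p\to c<\infty$. Every subsequence has a further subsequence along which, for some $f\in\mathcal B_{2c/\pi}$,

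$$E\{F_p(\beta,X)r(N)\}\to E\{f(N)r(N)\}\quad\text{whenever }E|r(N)|<\infty.$$

*Proof.* **Step 1 (a limit exists).** Put $f_p(u)=E\{F_p(\beta,X)\mid N=u\}$, so that $|f_p|\le1$. Weak-star compactness gives a subsequence and a measurable $f$, with $|f|\le1$, for which the stated convergence holds. It remains to show that $f\in\mathcal B_\sigma$ for $\sigma=2c/\pi$.

**Step 2 (correlation acts as translation).** Fix $t\in\mathbb R$ and let $\rho=\tanh(t/\sqrt p)$. Given $X'$, the Kullback–Leibler divergence of $\mathcal N\{\rho X',(1-\rho^2)I_p\}$ from $\mathcal N(t\beta,I_p)$ is

$$\tfrac12\left[p\{-\rho^2-\log(1-\rho^2)\}+(\rho\|X'\|-t)^2\right].$$

This tends to zero in probability. Pinsker's inequality and bounded convergence give

$$\psi_p(t/\sqrt p)=EF_p(\beta,X+t\beta)+o(1)=E\{f_p(N)e^{tN-t^2/2}\}+o(1)\to Ef(N+t).$$

**Step 3 (bandwidth).** Lemma 1 and the three-lines theorem give

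$$|\psi_p(\zeta/\sqrt p)|\le\exp\left(\frac{2\log k_p}{\pi\sqrt p}\,|\operatorname{Im}\zeta|\right),\qquad|\operatorname{Im}\zeta|<\frac{\pi\sqrt p}{4}.$$

By Montel's theorem and Step 2, the function $t\mapsto Ef(N+t)$ belongs to $\mathcal B_\sigma$. Its Fourier transform $e^{-\xi^2/2}\hat f$ is therefore supported in $[-\sigma,\sigma]$. The multiplier is smooth and never zero, so $\hat f$ has the same support. Hence $f\in\mathcal B_\sigma$ after modification on a null set. ∎

### Web Appendix A.3. Construction of tilt models

**Lemma 3.** Let $f\in\mathcal B_\nu$ and $\alpha\in(0,1/2)$. There is a space $V$ of bounded measurable functions on the unit sphere of $\mathbb R^p$, containing the constants, with

$$\dim V\le Cp\,\alpha^{-5}e^{\pi\nu/2}$$

and the following property. For each unit vector $\beta$ there is $\delta_\beta\in V$, with $|\delta_\beta|\le1$, such that for every unit vector $\omega$,

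$$|\delta_\beta(\omega)-f(\operatorname{artanh}t)|\le2\alpha$$

for some $t=t(\beta,\omega)\in(-1,1)$ with $|t-\beta^\top\omega|\le3\alpha$.

*Proof.* On the unit disk, $f(\operatorname{artanh}z)=\sum_jc_jz^j$ is bounded by $M=e^{\pi\nu/4}$. Its coefficients are real and satisfy $|c_j|\le M$. Put $r=1-\alpha$. For a unit vector $y$, define

$$\Phi_1(y)=\bigoplus_{j\ge0}\operatorname{sign}(c_j)(|c_j|r^j)^{1/2}y^{\otimes j},\qquad\Phi_2(y)=\bigoplus_{j\ge0}(|c_j|r^j)^{1/2}y^{\otimes j}.$$

Both have squared norm at most $M/\alpha$.

Take an $\alpha$-net of the sphere with at most $(3/\alpha)^p$ points, and let $\tilde y$ be the first net point within $\alpha$ of $y$. Set $t=r\tilde\beta^\top\tilde\omega$. Then $|t-\beta^\top\omega|\le3\alpha$ and

$$\langle\Phi_1(\tilde\beta),\Phi_2(\tilde\omega)\rangle=f(\operatorname{artanh}t).$$

Scale the feature vectors of the net into the unit ball, and apply the Johnson–Lindenstrauss lemma with accuracy $\alpha^2/M$. This gives a linear map $Q$ that changes each of the displayed inner products by at most $\alpha$. Its range has dimension at most $CM^2\alpha^{-4}p\log(3/\alpha)$.

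Let $V$ be spanned by the constants and the coordinates of $\omega\mapsto Q\Phi_2(\tilde\omega)$. The function

$$\delta_\beta(\omega)=\langle Q\Phi_1(\tilde\beta),Q\Phi_2(\tilde\omega)\rangle/(1+\alpha)$$

has the required properties. ∎

### Web Appendix A.4. Proof of Theorem 1 (Exact Limit)

**Step 1 (no model does better).** Let $c<\infty$. Choose $k_p$-selections with

$$E\{F_p\,v(N)\}/E|v(N)|\ge\bar\kappa_p(k_p)-1/p.$$

Lemma 2 with $r=v$ gives $\limsup\bar\kappa_p(k_p)\le K_v(2c/\pi)$.

**Step 2 (attainment).** For $c=0$, the scalar model attains $K_v(0)$. Suppose that $0<c<\infty$, and fix $f\in\mathcal B_{2c/\pi}$ and $\vartheta\in(0,1)$. Apply Lemma 3 to $\zeta\mapsto f(\vartheta\sqrt p\,\zeta)$ with $\alpha=1/p$, and evaluate the resulting functions at $\omega=X/\|X\|$. The dimension is at most $Cp^6e^{\vartheta c\sqrt p}$, which is below $k_p$ for large $p$.

The joint law of $(N,\|X\|)$ does not depend on $\beta$, and $|t-N/\|X\||\le3/p$. Hence $\sqrt p\operatorname{artanh}t-N\to0$ in probability, uniformly in $\beta$. Since $\delta_\beta$ is bounded and $v(N)$ has a fixed integrable law,

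$$E\{v(N)\delta_\beta\}\to E\{v(N)f(\vartheta N)\}$$

uniformly in $\beta$. Let $\vartheta\uparrow1$ and take the supremum over $f$. This gives $\liminf\kappa_p(k_p)\ge K_v(2c/\pi)$.

**Step 3 (the value one).** The Fejér mean of $\operatorname{sign}v$ with bandwidth $\sigma$ belongs to $\mathcal B_\sigma$ and converges almost everywhere to $\operatorname{sign}v$ as $\sigma\to\infty$. Thus $K_v(\sigma)\to1$, and the case $c=\infty$ follows by monotonicity in $k$.

For finite $\sigma$, the supremum defining $K_v(\sigma)$ is attained, by Montel's theorem and dominated convergence. Suppose that it equals one and that $v$ takes both signs. The maximizer then equals $1$ on one set of positive measure and $-1$ on another. This is impossible for an entire function. ∎

### Web Appendix A.5. Proof of Theorem 2 (Explicit Bounds)

**(i) Finite-dimensional bound.** Take any $k$-selection, and let $0<h<\pi/4$ and $\nu>0$. Integrate

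$$\frac{\psi(\zeta)}{\zeta^2\cos\nu\zeta}$$

around the rectangle with sides $\operatorname{Im}\zeta=\pm h$ and $\operatorname{Re}\zeta=\pm n\pi/\nu$, and let the integer $n$ tend to infinity.

On the vertical sides $|\cos\nu\zeta|\ge1$, so their contribution vanishes. On the horizontal sides $|\cos\nu\zeta|\ge\sinh\nu h$. The residue at zero is $\psi'(0)$. The other poles are $x_j=(j+\frac12)\pi/\nu$ for $j\in\mathbb Z$, and the absolute values of their residues sum to at most $\sum_j(\nu x_j^2)^{-1}=\nu$. Therefore

$$|\psi'(0)|\le\nu+\frac{\sqrt k}{\pi\sinh\nu h}\int_{\mathbb R}\frac{dx}{x^2+h^2}=\nu+\frac{\sqrt k}{h\sinh\nu h}.$$

Choose $\nu=h^{-1}\operatorname{arsinh}\sqrt k$ and let $h\uparrow\pi/4$. This gives

$$|\psi'(0)|\le(4/\pi)(1+\operatorname{arsinh}\sqrt k).$$

Part (i) follows from Lemma 1, because $E\|X'\|\ge\sqrt{p-1}$ and $E|N|=\sqrt{2/\pi}$.

**(ii) Intermediate range.** Part (i) gives the upper bound. For the lower bound, apply Lemma 3 with $f(\zeta)=\sin\nu\zeta$, $\alpha=1/p$ and

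$$\nu=(2/\pi)\log\{k/(Cp^6)\}\sim(2/\pi)\log k.$$

The resulting space has dimension at most $k$. For $\nu\ge1$ and $|t|<1$,

$$|\sin(\nu\operatorname{artanh}t)-\nu t|\le C\nu^3|t|^3.$$

This follows from Taylor's theorem when $|t|\le1/2$ and from $|\sin|\le1$ otherwise. With $t_0=N/\|X\|$, we obtain

$$\delta_\beta=\nu t_0+O(\nu^3|t_0|^3+\nu/p).$$

Now $t_0$ is independent of $\|X\|$, with $Et_0^2=1/p$ and $Et_0^4\le3/p^2$. Hence, uniformly in $\beta$,

$$E(\delta_\beta N)=\frac{\nu E\|X\|}{p}\{1+O(\nu^2/p)\}+O(\nu/p)\sim\frac\nu{\sqrt p}.$$

Division by $E|N|$ proves (ii).

**(iii) Closed form.** The case $c=0$ is immediate. Let $\sigma=2c/\pi\in(0,4/5]$. Since $E(N\sin\sigma N)=\sigma e^{-\sigma^2/2}$, it suffices to show that $\sin\sigma x$ maximizes $E\{Nf(N)\}$ over $\mathcal B_\sigma$.

We may take $f$ odd. Then $f(x)/x$ is square integrable and entire of exponential type at most $\sigma$. Expand it in its $L_2$-convergent sampling series at the nodes $x_j=(j+\frac12)\pi/\sigma$, and integrate against $x^2$ times the normal density. This gives

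$$E\{Nf(N)\}=\frac2\sigma\sum_{j\ge0}\frac{f(x_j)}{x_j}I_j,\qquad I_j=\int_0^\sigma H(\xi)\cos(x_j\xi)\,d\xi,$$

where $H(\xi)=E(N^2\cos\xi N)=(1-\xi^2)e^{-\xi^2/2}$. Because $\sin\sigma x_j=(-1)^j$, it is enough to prove that $(-1)^jI_j\ge0$.

For $j=0$ the integrand is nonnegative. For $j\ge1$, integrate by parts three times, using $H'(0)=0$ and $\cos\sigma x_j=0$:

$$(-1)^jx_jI_j=H(\sigma)-\frac{H''(\sigma)}{x_j^2}+\frac{(-1)^j}{x_j^2}\int_0^\sigma H'''(\xi)\sin(x_j\xi)\,d\xi.$$

On $[0,1]$ we have $H'''(\xi)=(\xi^5-10\xi^3+15\xi)e^{-\xi^2/2}\ge0$. Also $H''(0)=-3$ and $H''(1)=2e^{-1/2}<1.22$. Since $x_j\ge15\pi/8$, the right side is at least

$$H(\sigma)-\frac{2H''(\sigma)+3}{x_j^2}\ge H(4/5)-\frac{5.44}{(15\pi/8)^2}>0.26-0.16>0.\qquad∎$$

### Web Appendix A.6. Proof of Theorem 3 (Collapse)

Choose $\delta_\beta\in V^{(p)}_\gamma$ with $\Delta R(\delta_\beta)\ge U_\gamma^{V^{(p)}}-1/p$. Let $\beta$ be uniform and independent of $X$, and put $D=\delta_\beta(X)/\gamma$.

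**Step 1 (asymptotic independence).** Fix $j\ge1$ and write $k_p=\dim V^{(p)}$. Products of $j$ elements of $V^{(p)}$ span a space of dimension at most $k_p^j$. Thus $D^j$ is a $k_p^j$-selection, and $\log k_p^j=o(\sqrt p)$.

Every limit $f$ in Lemma 2 therefore lies in $\mathcal B_0$ and is constant. Taking $r=1$ identifies this constant as the limit of $ED^j$ along the subsequence. Consequently,

$$\operatorname{Cov}\{D^j,r(N)\}\to0\quad\text{for every bounded measurable }r.$$

**Step 2 (the contrast).** Define

$$\Gamma(u,y)=a(u)-2b(u)\,g\{\ell(u)+\gamma y\},\qquad|y|\le1.$$

This function is bounded and is Lipschitz in $y$, uniformly in $u$. Its Bernstein polynomials in $y$ therefore converge uniformly in $(u,y)$, and their coefficients are bounded measurable functions of $u$. Let $N'$ be a standard normal variable independent of $(\beta,X)$. Step 1 gives

$$E\Gamma(N,D)-E\Gamma(N',D)\to0.$$

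Conditionally on $D$, the mean of $\Gamma(N',D)$ is the contrast under the constant shift $\gamma D$, which is at most $U_\gamma^{\rm scal}$. Hence $\limsup E_\beta U_\gamma^{V^{(p)}}\le U_\gamma^{\rm scal}$.

The model contains the constants, so $U_\gamma^{V^{(p)}}\ge U_\gamma^{\rm scal}$ for every $\beta$. This proves convergence in mean for the upper endpoint. The lower endpoint is treated in the same way. ∎

### Web Appendix A.7. Proof of Theorem 4 (Sufficiency)

**Step 1 (a smoothed sign).** Let $J$ have density proportional to $\{\sin(y/4)/y\}^4$. Its characteristic function vanishes outside $[-1,1]$, and $C_0=E|J|$ is finite. The function $f_0(y)=E\operatorname{sign}(y-J)$ is therefore an odd, nondecreasing member of $\mathcal B_1$, and

$$|y|-yf_0(y)=|y|\,P(|J|>|y|)\le C_0.$$

Apply Lemma 3 to $\zeta\mapsto f_0(\nu\zeta)$ with $\nu=2C_0\sqrt p/\varepsilon$ and $\alpha=\varepsilon/(16\sqrt p)$. Then $\log\dim V\le C\sqrt p/\varepsilon$. Since $tf_0(\nu\operatorname{artanh}t)\ge tf_0(\nu t)$, all unit vectors $\beta$ and $\omega$ satisfy

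$$|\beta^\top\omega|-\delta_\beta(\omega)\,\beta^\top\omega\le C_0/\nu+8\alpha=\varepsilon/\sqrt p. \tag{2}$$

**Step 2 (whitening).** Let $\Sigma=E(XX^\top)$ and $\tilde X=\Sigma^{-1/2}X$, using the pseudoinverse if necessary. Then $E\|\tilde X\|\le\sqrt p$. Evaluate the functions in $V$ at $\omega=\tilde X/\|\tilde X\|$, with a fixed direction when $\tilde X=0$.

Put $\theta=\theta_1-\theta_0$ and $s_\theta=\|\Sigma^{1/2}\theta\|$. The predictions differ, so $s_\theta>0$. With $\beta=\Sigma^{1/2}\theta/s_\theta$, we have $\theta^\top X=s_\theta\|\tilde X\|\beta^\top\omega$ almost surely. By (2),

$$E\{|\theta^\top X|-\delta_\beta\,\theta^\top X\}\le\varepsilon s_\theta.$$

**Step 3 (the endpoints).** Assume that $\Psi$ is nondecreasing; otherwise replace $\delta_\beta$ by $-\delta_\beta$. Then $|b|\le\Lambda|\theta^\top X|$, and $b$ has the sign of $\theta^\top X$ wherever $b\ne0$. Since $g'\le1/4$, each of $\Delta R(\gamma\delta_\beta)-L_\gamma$ and $U_\gamma-\Delta R(-\gamma\delta_\beta)$ is at most

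$$(\gamma/2)\,E(|b|-b\delta_\beta)\le\varepsilon\gamma\Lambda s_\theta/2.$$

Adding the two bounds proves the theorem. ∎

### Web Appendix A.8. Proof of Corollary 1

Put $y=\lambda N$. In example (1), $b=\frac12\tanh(y/2)$ and

$$\Delta R(\delta)=E\left[b^2-b\tanh\{(y+\delta)/2\}\right].$$

For a constant shift $\eta$, average the integrand over $y$ and $-y$, and use $\sinh y=2b(1+\cosh y)$. This gives

$$\Delta R(\eta)=E\left[b^2\,\frac{\cosh\eta-\cosh y-2}{\cosh\eta+\cosh y}\right],$$

which is negative whenever $\cosh\eta\le3$. Thus $U^{\rm scal}_\gamma<0$ at $\gamma=\operatorname{arcosh}3=\log(3+2\sqrt2)$. Theorem 3 and Markov's inequality give the second assertion.

For the sharp endpoint, fix $t>0$. By dominated convergence, as $\lambda\downarrow0$,

$$\lambda^{-2}U_{t\lambda}=\lambda^{-2}E\left[b^2-|b|\tanh\{\lambda(|N|-t)/2\}\right]\to-\frac1{16}+\frac t8\sqrt{\frac2\pi}.$$

The limit changes sign at $t=\sqrt{\pi/8}$. Monotonicity of $U_\gamma$ in $\gamma$ gives the first assertion. ∎

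### Web Appendix A.9. Proof of Proposition 2

Put $e=\sqrt s\,\beta\in\{-1,0,1\}^p$. Let $F(\beta,\cdot)\in V_1$ attain $\kappa_\beta(V)$. As in Lemma 1, write $F=\sum_iA_i(\beta)h_i(x)$ with the $h_i$ orthonormal, so that $\sum_i\|A_i\|_2\le\sqrt k$.

For $|\rho|\le1$, let $\varphi(\rho)$ be the mean of $F(\beta,X)$ when, given $\beta$, the coordinates of $X$ are independent signs with means $\rho e_l$. Then $|\varphi|\le1$. Expanding each $h_i$ in the Walsh basis gives $\varphi(\rho)=\sum_jc_j\rho^j$, where

$$c_j=\sum_iE_\beta\Big\{A_i(\beta)\sum_{|T|=j}\hat h_i(T)\prod_{l\in T}e_l\Big\}.$$

The products $\prod_{l\in T}e_l$ are orthogonal, with second moments at most $(s/p)^{|T|}$. Hence $|c_j|\le\sqrt k\,(s/p)^{j/2}$. Also,

$$c_1=E\{F(\beta,X)\,e^\top X\}=E|\Sigma_s|\;E_\beta\kappa_\beta(V),$$

where $X$ is now uniform and independent of $\beta$.

Truncate the odd part of $\varphi$ at degree $d$. Summing the omitted geometric series shows that the truncation is bounded on $[-1,1]$ by

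$$1+\sqrt k\,(s/p)^{d/2}\,s/(p-s).$$

By Bernstein's inequality for polynomials, its derivative $c_1$ at zero is at most $d$ times this bound. This proves the first claim.

For the converse, put $t=e^\top X/s\in[-1,1]$ and $\delta=\sin(d\arcsin t)$. For odd $d$, this is a polynomial of degree $d$ in $X$, bounded by one. As in Web Appendix A.5, $|\delta-dt|\le Cd^3|t|^3$. Since $Et^2=1/s$ and $Et^4\le3/s^2$,

$$E(\delta\,\beta^\top X)=\sqrt s\,E(\delta t)\ge(d/\sqrt s)(1-Cd^2/s).$$

The claim follows from $E|\beta^\top X|\le1$ and $\kappa_\beta(V)\ge0$. ∎
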